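\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\mathbf E}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\Var}{{\mathbf{Var}}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title[Change point estimation in infinite urn schemes]
{Optimal rates for change point estimation from forward and backward
processes of numbers of non-empty urns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\begin{quote}
\noindent{\sc Abstract. }
We consider an infinite urn scheme with $n$ independent balls whose unknown
probabilities change once, away from the ends of the sample. Only the forward
and backward processes of numbers of non-empty urns are observed. The expected
number of non-empty urns is at most $N$, and a natural squared distance between
the two distributions is at least $\eps N$, with $\eps$ fixed. No regularity of
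the probabilities is assumed. We prove that, as $N\to\infty$ and $N/n\to0$, the
minimax error in locating the change has order $nN^{-1/(2r+1)}$ whenever
$\eps_{r+1}<\eps<\eps_r$. The critical distances $\eps_r$ are positive and
decay exponentially, so infinitely many different rates occur. For two fixed
regularly varying distributions with exponents in $(0,1)$, the fastest of these
rates, $n/N$, is attained for every $\eps>0$. For arbitrary distributions and
$\eps\le1/3$, neither process alone allows uniformly consistent estimation.
\end{quote}
}

\section{Introduction}

Let $n$ balls be thrown independently into urns $1,2,\ldots$, and let $X_j$ be
the urn that receives ball $j$. Suppose that the probabilities change once:
\begin{equation}\label{model}
\PP(X_j=i)=p_i\quad(j\le m),\qquad \PP(X_j=i)=q_i\quad(j>m).
\end{equation}
The distributions $p$, $q$ (with all $p_i,q_i<1$) and the change point $m$ are
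unknown. If urns are words, then (\ref{model}) describes a concatenation of two
texts.

The forward and backward processes are
\[
R_j=\#\{X_1,\ldots,X_j\},\qquad R'_j=\#\{X_{n-j+1},\ldots,X_n\},
\qquad 0\le j\le n.
\]
They show which balls are the first in their urns and which are the last. They
do not show the labels of urns, or which first ball goes with which last ball.

The classical regularity condition is
\begin{equation}\label{rv}
\alpha_p(x):=\#\{i:\ p_i\ge1/x\}=x^{\theta_p}L_p(x),\qquad0<\theta_p<1,
\end{equation}
with $L_p$ slowly varying. Under (\ref{rv}), Karlin (1967) showed that
\begin{equation}\label{karlin}
\sum_i\bigl(1-(1-p_i)^n\bigr)\sim\Gamma(1-\theta_p)\,\alpha_p(n).
\end{equation}

For $p=q$ satisfying (\ref{rv}), Chebunin and Kovalevskii (2022) found the
joint Gaussian limit of $(R,R')$ and built homogeneity tests from it. When
homogeneity is rejected, one wants to know where the change is. The closest
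earlier work is that of Abebe, Chebunin and Kovalevskii (2024). They estimated
$m$ from $(R,R')$ and proved consistency for texts with different Zipf
exponents.

We find the best possible accuracy of such estimation for arbitrary $p$ and
$q$. Other related papers fall into four groups.

1. Homogeneous urn schemes: the survey by Gnedin, Hansen \& Pitman (2007), the
functional CLT of Chebunin \& Kovalevskii (2016), and the local Poisson limit
for discovery times of Derbazi, Gnedin \& Marynych (2023).

2. Change point methods that use the whole sample: Carlstein (1988), D\"umbgen
(1991), and, for many categories, Wang, Zou \& Yin (2018).

3. Location of a singularity of a regression function: Korostelev (1987),
Raimondo (1998). Exponents of the form $1/(2r+1)$ and the refinement of a rough
estimate by local differences come from this literature. There the type of the
singularity is assumed. Here we have to find out which singularities two urn
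distributions can produce.

4. Samples of pairs whose pairing is lost. The first step of our
Lemma~\ref{unpair} is a version of the second moment calculation of Bai \&
Hsing (2005).

\section{Main results}

Fix $\kappa>0$ and a closed interval $I\subset[\kappa,1-\kappa]$ of length
$|I|>0$. We measure the change by
\[
d_n=\sum_i\bigl((1-p_i)^n-(1-q_i)^n\bigr)^2.
\]
This is the squared Euclidean distance between the vectors of probabilities
that the urns are occupied after $n$ throws under $p$ and under $q$. Put
\[
\Theta=\Theta(n,N,\eps)=\{(p,q,m):\ m/n\in I,\ \ \E R_n\le N,\ \ d_n\ge\eps N\}.
\]

For $\tau\in I$ we always write $a=\tau$, $b=1-\tau$. For $x,y\ge0$ let
\[
\omega(x,y)=1-e^{-ax-by},\qquad d(x,y)=(e^{-x}-e^{-y})^2.
\]
Let $v_0=0$. For $r\ge1$ let $v_r(x,y)\in\mathbb R^{2r+1}$ have the coordinates
\[
(y-x)e^{-ax-by},\qquad(y^l-x^l)e^{-ax},\qquad(y^l-x^l)e^{-by},
\qquad1\le l\le r.
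\]
Write $\pi(f)=\int f\,d\pi$. The {\em critical distances}
$\eps_0\ge\eps_1\ge\ldots$ are
\begin{equation}\label{crit}
\eps_r=\sup\{\pi(d):\ \tau\in I,\ \ \pi(\omega)\le1,\ \ \pi(v_r)=0\},
\end{equation}
where $\pi$ runs over non-negative measures on $[0,\infty)^2$ with finite
support.

One should think of $N\pi$ as the counting measure of the points $(np_i,nq_i)$.
Then $\pi(v_r)=0$ says that the intensities of first and of last balls have
$r-1$ continuous derivatives at the change point, and that the intensity of
balls that are alone in their urns does not jump.

\begin{theorem}\label{main}
Let $r\ge0$ be an integer and $\eps>0$.

{\rm(a)} If $\eps>\eps_{r+1}$, then there are an estimate
$\widehat m=\widehat m(R,R')$, not depending on $N$, and a constant
$C=C(I,r,\eps)$ such that for all $n$, $N$ and $\delta\in(0,1]$
\[
\sup_{\Theta}\PP(|\widehat m-m|>\delta n)\le\frac{C}{N\delta^{2r+1}}.
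\]

{\rm(b)} If $\eps<\eps_r$, then there is $c>0$ such that, as $N\to\infty$ and
$N/n\to0$,
\[
\liminf\ \inf_{\widetilde m}\ \sup_{\Theta}
\PP\bigl(|\widetilde m-m|>c\,nN^{-1/(2r+1)}\bigr)\ge\frac13.
\]
The infimum is over all estimates based on $(R,R')$.
\end{theorem}

So for $\eps_{r+1}<\eps<\eps_r$ the minimax rate is $nN^{-1/(2r+1)}$, with no
logarithmic factor. We do not determine the rate when $\eps$ equals a critical
distance. Put
\[
\rho(\tau)=\frac{|\sqrt\tau-\sqrt{1-\tau}|}{\sqrt\tau+\sqrt{1-\tau}},\qquad
\rho=\max_{\tau\in I}\rho(\tau)<1.
\]

\begin{theorem}\label{thresholds}
There are $c=c(I)>0$ and $C=C(\kappa)$ such that
\[
c^{\,r}\le\eps_r\le C\rho^{\lceil r/2\rceil},\qquad r\ge1.
\]
\end{theorem}

Thus for every $\eps>0$ the relative error decreases as a power of $N$.
Infinitely many different optimal exponents occur, and they have order
$1/\log(1/\eps)$ as $\eps\to0$. The middle of the sample is special: for a
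given $\eps$, the rate $n/N$ is attained if $I$ is a small enough neighbourhood
of $1/2$.

The regularity condition excludes all the slow rates, even for equal exponents.

\begin{theorem}\label{zipf}
Let fixed distributions $p$ and $q$ satisfy {\rm(\ref{rv})}. Put
$N_n=\alpha_p(n)+\alpha_q(n)$.

{\rm(a)} Suppose that $\liminf d_n/N_n>0$. Then an estimate
$\widehat m(R,R')$, which uses no knowledge of $p$ and $q$, satisfies
\[
\limsup_{n\to\infty}\ \sup_{m/n\in I}\PP(|\widehat m-m|>xn/N_n)\le C/x,
\qquad x>0,
\]
with $C=C(p,q,I)$. The assumption holds if $\theta_p\ne\theta_q$ and, more
generally, if $1$ is not a limit point of $\alpha_q(n)/\alpha_p(n)$.

{\rm(b)} Suppose that $c\,p_i\le q_i\le p_i/c$ for some $c>0$ and all $i$. Then
the total variation distance between the laws of $(R,R')$ for change points
$m,m'\in nI$ is at most $C|m-m'|N_n/n$. So the order $n/N_n$ cannot be improved
in this case, even if $p$ and $q$ are known.
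\end{theorem}

Finally, Theorem~\ref{main}(a) needs both processes.

\begin{theorem}\label{oneway}
Let $\eps\le1/3$, $N\to\infty$ and $N/n\to0$. Any estimates $\widetilde m$
based on $R$ alone, or on $R'$ alone, satisfy
\[
\liminf\ \sup_\Theta\PP(|\widetilde m-m|>n|I|/3)\ge1/2.
\]
\end{theorem}

Below, $c$ and $C$ are positive constants that may change from line to line and
depend on the fixed parameters of a statement. We write $\TV$ for the total
variation distance. We often use the bounds
\[
c\min(1,x+y)\le\omega\le1,\qquad d\le C\omega,\qquad
x^le^{-\kappa x/2}+y^le^{-\kappa y/2}\le C_l\,\omega\quad(l\ge1).
\]

\section{Critical distances}

In this section $r\ge1$. The linear forms in $v_r$ are the functions
\begin{equation}\label{form}
\Lambda(x,y)=e^{-ax}\int_x^yP(u)\,du+e^{-by}\int_x^yQ(u)\,du
+\lambda(y-x)e^{-ax-by},
\end{equation}
where $\lambda\in\mathbb R$ and $P,Q$ are polynomials of degree less than $r$.
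The first lemma shows that a change cannot be too smooth in both directions at
once.

\begin{lemma}\label{cert}
For every $\tau\in I$ there is a form {\rm(\ref{form})} such that
\[
d\le C(\kappa)\,\rho(\tau)^{\lceil r/2\rceil}\,\omega+(2/\kappa)\Lambda
\quad\text{on }[0,\infty)^2.
\]
For fixed $r$, its coefficients are bounded uniformly in $\tau$.
\end{lemma}

\begin{proof}
The Laguerre functions $L_l(w)e^{-w/2}$ are orthonormal on $[0,\infty)$ and
bounded by $1$ in absolute value. Their generating function (Szeg\H o, 1975)
gives, for $t=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$,
\[
e^{-u\sqrt{ab}/2}=(1-t)\sum_{l\ge0}t^lL_l(au)e^{-au/2}.
\]
Let $j=\lceil r/2\rceil$, and let $U(u)$ be the part of this series with $l<j$.
Define $V(u)$ in the same way with $a$ and $b$ interchanged. Put
$W(u)=e^{-u\sqrt{ab}}$. Since $|t|=\rho(\tau)$, both $U$ and $V$ are within
$C(\kappa)\rho(\tau)^j$ of $\sqrt W$ in $L^\infty$ and in $L^2$. Hence
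$e=|U^2-W|+|V^2-W|$ has $L^\infty$ and $L^1$ norms at most
$C(\kappa)\rho(\tau)^j$.

Take $P=U^2e^{au}$, $Q=-V^2e^{bu}$ and $\lambda=0$. The degrees are at most
$2j-2<r$. For $x<y$,
\[
\Lambda=\int_x^y\bigl(e^{a(u-x)}U^2-e^{-b(y-u)}V^2\bigr)du
\ge\int_x^yW(u)\bigl(1-e^{-b(y-u)}\bigr)du-\int_x^ye(u)\,du.
\]
As $W(u)\ge e^{-2u}$ and $1-e^{-bs}\ge b(1-e^{-s})$, the first integral on the
right is at least $b\int_x^ye^{-u}(e^{-u}-e^{-y})\,du=bd/2$. The second is at
most $C\rho(\tau)^j\min(1,y-x)\le C\rho(\tau)^j\omega$. The case $x>y$ is
symmetric.
\end{proof}

\begin{lemma}\label{span}
{\rm(a)} Let $\tau_0\in I\setminus\{1/2\}$. There is a finite set such that,
for all $\tau$ near $\tau_0$ and all $v\in\mathbb R^{2r+1}$, some non-negative
measure $\pi'$ on this set has $\pi'(v_r)=v$ and total mass at most $C|v|$.

{\rm(b)} For every $\eps'>\eps_r$ there is $C$ such that
\begin{equation}\label{stab}
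\pi(d)\le\eps'\pi(\omega)+C|\pi(v_r)|
\end{equation}
for all $\tau\in I$ and all discrete $\pi\ge0$ with bounded support and
$\pi(\omega)<\infty$.
\end{lemma}

\begin{proof}
(a) Let $\tau=\tau_0$. If the convex cone generated by the vectors $v_r(x,y)$
is not the whole space, then some form (\ref{form}) with $(P,Q,\lambda)\ne0$ is
non-negative. It vanishes on the diagonal, so for $u>0$
\[
0=\partial_y\Lambda(u,u)=P(u)e^{-au}+Q(u)e^{-bu}+\lambda e^{-u}.
\]
This is impossible, because $a$, $b$ and $1$ are distinct.

So each coordinate vector and its negative are finite non-negative combinations
of vectors $v_r(x,y)$. For $\tau$ near $\tau_0$ the same combinations represent
any $v$ with mass at most $C|v|$ and error at most $|v|/2$. We apply this to the
error, and so on, and sum the geometric series.

(b) On bounded sets $|v_r|\le C\omega$, so it is enough to consider finite
supports. For $\tau$ near $1/2$, (\ref{stab}) follows from Lemma~\ref{cert},
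since $\rho(1/2)=0$. On the remaining compact set of $\tau$, part (a) gives
$\pi'$ of mass at most $C|\pi(v_r)|$ with $(\pi+\pi')(v_r)=0$. By (\ref{crit}),
\begin{equation}\label{stab2}
\pi(d)\le(\pi+\pi')(d)\le\eps_r(\pi+\pi')(\omega)
\le\eps_r\pi(\omega)+C|\pi(v_r)|.
\end{equation}
This proves (\ref{stab}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thresholds}]
The upper bound follows by integrating the inequality of Lemma~\ref{cert}.

For the lower bound fix $\tau\in I\setminus\{1/2\}$. The function
\[
v\mapsto\sup\{\pi(d)-\eps_r\pi(\omega):\ \pi(v_r)=v\},
\]
with finitely supported $\pi\ge0$, is concave and vanishes at $0$. It is finite
by Lemma~\ref{span}(a) and (\ref{stab2}). So it has a linear majorant. Applying
this to point masses, we get a form (\ref{form}) with
\begin{equation}\label{dual}
\Lambda\ge d-\eps_r\omega\ge-\eps_r.
\end{equation}

Put $f_1=Pe^{-au}$, $f_2=Qe^{-bu}$, $f_3=\lambda e^{-u}$ and $f=f_1+f_2+f_3$.
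Let $\|\cdot\|$ be the supremum norm on $[0,\infty)$, and let
$S=\max_i(\|f_i\|+\|f_i'\|)$. The constants $C_i\ge1$ below do not depend
on $r$.

The Laplace transform $\widehat f$ is rational, vanishes at infinity, and is
bounded by $\|f\|$ on the line $\operatorname{Re}z=1$. The function
\[
\widehat f(z)\prod_{s\in\{a,b,1\}}\Bigl(\frac{z+s}{z-s-2}\Bigr)^r
\]
has the same modulus on this line and has no poles to the left of it. By the
maximum principle, $|\widehat f|\le C_1^r\|f\|$ on fixed small circles around
$-a$, $-b$ and $-1$ in the left half-plane. Integrating $\widehat f(z)e^{zu}$
over these circles recovers $f_1,f_2,f_3$. Hence $S\le C_2^r\|f\|$.

For $0<t\le1$, both $\Lambda(u,u+t)$ and $-\Lambda(u+t,u)$ differ from $tf(u)$
by at most $C_3St^2$. So (\ref{dual}) gives $t\|f\|\le\eps_r+C_3St^2$. Taking
$t=1/(2C_3C_2^r)$ we get $S\le4C_3C_2^{2r}\eps_r$. Finally, by (\ref{dual}),
\[
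d(0,1)\le\eps_r+\Lambda(0,1)\le\eps_r+C_4S\le C_5^r\eps_r.\qedhere
\]
\end{proof}

\section{Change point estimation}

Call a ball {\em single} if it is both the first and the last in its urn. We
use three sequences, all determined by $(R,R')$:
\[
S^1_j=R_j,\qquad S^2_j=R'_{n-j},\qquad
S^3_j=\#\{\text{single balls among }1,\ldots,j\}.
\]
Fix an integer $k\ge3$ and put $K=8^{k+1}$ (we do not optimize constants). For
an integer $\ell\ge1$ let $\Delta_\ell S_j=S_{j+\ell}-S_j$ and
\[
T_\ell(j)=\sum_{\nu=1}^3|\Delta_\ell^kS^\nu_j|.
\]
The {\em grid points} are the multiples of $\ell$. A grid point $j$ is
{\em admissible} if $[j,j+k\ell]\subset[\kappa n/2,\,n-\kappa n/2]$.

Let $\ell_0$ be a power of two. First maximize $T_{\ell_0}$ over all admissible
points. Then, for $\ell=\ell_0/2,\ell_0/4,\ldots,1$, maximize $T_\ell$ over the
admissible points within distance $3K\ell$ of the previous maximizer. Ties are
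broken to the left. The estimate $\widehat m$ is the last maximizer.

In this section and the next, $\tau=m/n\in I$, and $\pi$ is the counting
measure of the points
\[
(x_i,y_i)=\bigl(-n\log(1-p_i),\,-n\log(1-q_i)\bigr).
\]
Then $\pi(\omega)=\E R_n$ and $\pi(d)=d_n$. For $h\in(0,1]$ put
$\bar u=\min(u,1/h)$, and let $\pi_h$ be the image of $\pi$ under
$(x,y)\mapsto(\bar x,\bar y)$. If $\E R_n\le N$, this truncation moves at most
$CN$ points.

\begin{theorem}\label{upper}
Let $r\ge0$, $k\ge r+3$, $\eta>0$ and $h_1\in(0,1]$. Suppose that $m/n\in I$,
$\E R_n\le N$ and
\begin{equation}\label{sing}
|\pi_h(v_{r+1})|\ge\eta N\quad\text{for all }h\le h_1.
\end{equation}
There are $h_*>0$ and $C$, depending only on $\kappa,k,\eta,h_1$, such that for
$h_0=\ell_0/n\le h_*$ and all $\delta\in(0,1]$
\[
\PP(|\widehat m-m|>\delta n)\le\frac{C}{N\delta^{2r+1}}+\frac{C}{Nh_0^{2r+2}}.
\]
\end{theorem}

\begin{proof}
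Fix $\ell\le\ell_0$ and put $h=\ell/n$. We decrease $h_*$ whenever necessary.

{\bf Step 1 (expectations)}
Put $\Phi_p(t)=\pi(1-e^{-tx})$ and $\Phi_q(t)=\pi(1-e^{-ty})$. Their derivatives
of any fixed order are $O(N)$ for $t\ge\kappa/2$. With $t=j/n$,
\begin{align*}
\E S^1_j&=\Phi_p(t)+D_1((t-\tau)^+),&
D_1(s)&=\pi\bigl(e^{-ax}(e^{-sx}-e^{-sy})\bigr),\\
\E S^2_j&=\Phi_q(1-t)+D_2((\tau-t)^+),&
D_2(s)&=\pi\bigl(e^{-by}(e^{-sy}-e^{-sx})\bigr),\\
\E S^3_j&=j\,\E S^3_1+D_3((t-\tau)^+),&
D_3(s)&=sn\,\pi\bigl((e^{y/n}-e^{x/n})e^{-ax-by}\bigr).
\end{align*}
Let $M$ be the largest absolute value of the terms $D_1$, $D_3$ at the first $k$
grid points strictly to the right of $m$, and of the term $D_2$ at the first $k$
grid points strictly to the left of $m$.

{\bf Step 2 (size of the singularity)}
We show that
\begin{equation}\label{M}
M\ge cNh^{r+1}.
\end{equation}
Put $M'=M+Nh^{r+2}$. Let $s_0,\ldots,s_{r+1}$ be the values of $j/n-\tau$ at the
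second, \ldots, $(r+3)$-th grid points to the right of $m$. So $s_i=s_0+ih$ and
$h<s_0\le2h$. There are bounded weights $c_i$ with $\sum c_iP(s_i)=P(0)$ for all
polynomials $P$ of degree at most $r+1$. By the remainder formula of Lagrange
interpolation,
\[
\zeta(u):=1-\sum_ic_ie^{-s_iu}
=\frac{u^{r+2}e^{-\xi u}}{(r+2)!}\prod_is_i
\quad\text{for some }\xi\in(0,s_{r+1}).
\]
Also $|\zeta(u)-1|\le Ce^{-hu}$. Therefore
$c(h\bar u)^{r+2}\le\zeta(u)\le C(h\bar u)^{r+2}$ for all $u\ge0$.

Now $\pi(e^{-ax}\zeta(x))\le CNh^{r+2}$ and
$\pi(e^{-ax}(\zeta(y)-\zeta(x)))=\sum c_iD_1(s_i)=O(M)$. Hence
\[
\pi\bigl(e^{-ax}((h\bar x)^{r+2}+(h\bar y)^{r+2})\bigr)\le CM'.
\]
For $0\le s\le kh$ and all $u\ge0$,
$e^{-su}=\sum_{l\le r+1}(-s\bar u)^l/l!+O((h\bar u)^{r+2})$. So the polynomial
\[
\sum_{l=1}^{r+1}\frac{(-s)^l}{l!}\,\pi\bigl(e^{-ax}(\bar x^l-\bar y^l)\bigr)
\]
equals $D_1(s)+O(M')=O(M')$ at the $r+2$ nodes $s_i$. Its $l$-th coefficient is
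therefore $O(M'h^{-l})$. Replacing $e^{-ax}$ by $e^{-a\bar x}$ changes a
coefficient by at most $CNh^{-r-1}e^{-\kappa/h}=O(Nh)$. The same argument
applies to $D_2$.

Further, $|n(e^{x/n}-1)-x|\le x^2e^{x/n}/n$ and $1/n\le h$. Hence
\[
\pi_h\bigl((y-x)e^{-ax-by}\bigr)=D_3(s_0)/s_0+O(Nh)=O(M/h+Nh).
\]
Altogether $|\pi_h(v_{r+1})|\le C(Mh^{-r-1}+Nh)$, and (\ref{sing}) gives
(\ref{M}).

{\bf Step 3 (position of the peak)}
Put $t_\ell(j)=\sum_\nu|\Delta_\ell^k\E S^\nu_j|$. If a sequence $g_i$ vanishes
for $i\le0$, then $g_1,\ldots,g_k$ are recovered by $k$ summations from the
$k$-th differences ending at $1,\ldots,k$. One of these differences is
therefore at least $4^{-k}\max_{i\le k}|g_i|$ in absolute value. So some
admissible $j^*\in[m-k\ell,m]$ has
\[
t_\ell(j^*)\ge4^{-k}M-CNh^k.
\]

Let $j\ge m+K\ell$ be admissible. The terms $\nu=2,3$ of $t_\ell(j)$ are
$O(Nh^k)$. Let $j_1$ be the first grid point to the right of $m$. Since
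$e^{-(K-1)hy}(1-e^{-hy})\le2/K$,
\[
|\Delta_\ell^k\E S^1_j|=\pi\bigl(e^{-ax-(j/n-\tau)y}(1-e^{-hy})^k\bigr)
\le\frac2K|\Delta_\ell^{k-1}\E S^1_{j_1}|\le\frac{2^k}{K}M+CNh^{k-1}.
\]
The case $j\le m-K\ell$ is symmetric, with $K-k-1\ge K/2$ in place of $K-1$.

By (\ref{M}) and $k\ge r+3$ we have $Nh^{k-1}\le ChM$. So for small $h_*$
\begin{equation}\label{peak}
t_\ell(j^*)\ge\tfrac34\,4^{-k}M,\qquad
t_\ell(j)\le\tfrac14\,4^{-k}M\quad\text{if }|j-m|\ge K\ell.
\end{equation}

{\bf Step 4 (variances)}
Consider a grid cell $(j,j+\ell]$ inside $[\kappa n/2,\,n-\kappa n/2]$. The
increment $\Delta_\ell S^1_j$ counts the urns that are missed by balls
$1,\ldots,j$ and hit in the cell. For two different urns, the events of being
missed by a given set of balls are negatively correlated, and so are their
complements. Disjoint sets of balls are independent. Hence
$\Var\Delta_\ell S^1_j\le\E\Delta_\ell S^1_j$.

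This expectation is at most $CNh+2M$ for $j\le j_1$, and it is non-increasing
for $j\ge j_1$. The same variance bound holds for $S^2$ by symmetry.

For $Z=\Delta_\ell S^3_j$ we use the Efron--Stein inequality
$\Var Z\le\sum_i\E(Z-Z^{(i)})^2$, with $Z^{(i)}$ computed after deleting ball
$i$. The sum $\sum_i(Z-Z^{(i)})^2$ is at most the number of balls in the cell
whose urns hold at most two balls. The whole sample has at most $2R_n$ such
balls. By exchangeability within each of its two parts, $\Var Z\le2Nh/\kappa$.

Chebyshev's inequality and (\ref{M}) now give, for every admissible $j$,
\begin{equation}\label{cheb}
\PP\bigl(|T_\ell(j)-t_\ell(j)|\ge\tfrac14\,4^{-k}M\bigr)
\le C\,\frac{Nh+M}{M^2}\le\frac{C}{Nh^{2r+1}}.
\end{equation}

{\bf Step 5 (refinement)}
Say that stage $\ell$ succeeds if its maximizer is within $K\ell$ of $m$. By
(\ref{peak}) and (\ref{cheb}), the first stage fails with probability at most
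$C/(Nh_0^{2r+2})$.

If stage $2\ell$ succeeds, then the candidates at stage $\ell$ include $j^*$.
They all lie in the non-random set of at most $10K+1$ grid points within
$5K\ell$ of $m$. So stage $\ell$ is the first to fail with probability at most
$C/(Nh^{2r+1})$. The stages after $\ell$ move the estimate by at most $3K\ell$
in total. Summing a geometric series, we get
\[
\PP(|\widehat m-m|>4K\ell)\le\frac{C}{N(\ell/n)^{2r+1}}+\frac{C}{Nh_0^{2r+2}}.
\]
Take the largest power of two $\ell\le\min(\ell_0,\delta n/(4K))$. If there is
none, the theorem is trivial. Indeed, (\ref{sing}) with $h=h_1$ gives
$N\le C\pi(\omega)\le Cn$, so in this case $N\delta^{2r+1}\le4KN/n\le C$.
\end{proof}

\section{Estimation under the regularity condition}

\begin{proof}[Proof of Theorem~\ref{zipf}]
(a) We take $k=3$, and for $\ell_0$ the largest power of two not exceeding
$n/\log n$. By (\ref{karlin}), $\E R_n\le N:=CN_n$. Since $\log^2n/N_n\to0$, it
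is enough to check (\ref{sing}) with $r=0$ for large $n$.

For all $x,y\ge0$,
\[
(y-x)e^{-ax}-\frac{e^{-ax}-e^{-ay}}a=\int_x^y(e^{-ax}-e^{-au})\,du
\ge a\int_x^y(e^{-x}-e^{-u})e^{-u}du=\frac{ad}2.
\]
Integrating this inequality and its symmetric version, we obtain
\begin{align*}
\pi_h\bigl((y-x)e^{-ax}\bigr)&\ge\frac{\kappa d_n}2
+\frac{\Phi_q(a)-\Phi_p(a)}a-CNe^{-\kappa/h},\\
\pi_h\bigl((x-y)e^{-by}\bigr)&\ge\frac{\kappa d_n}2
-\frac{\Phi_q(b)-\Phi_p(b)}b-CNe^{-\kappa/h}.
\end{align*}
By (\ref{karlin}), $\Phi_p(t)\sim\Gamma(1-\theta_p)t^{\theta_p}\alpha_p(n)$
uniformly on $[\kappa,2]$, and similarly for $q$. If $\theta_p\ne\theta_q$, then
$\Phi_q-\Phi_p$ has constant sign on $[\kappa,1]$ for large $n$. If
$\theta_p=\theta_q=\theta$, then
\[
\Phi_q(t)-\Phi_p(t)=\Gamma(1-\theta)t^\theta(\alpha_q(n)-\alpha_p(n))+o(N).
\]
In both cases one of the two middle terms, taken with its sign, is at least
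$-o(N)$. As $d_n\ge cN$, (\ref{sing}) follows.

For the last assertion of (a), note that
\[
\sum_i\bigl(1-(1-p_i)^n\bigr)^2=2\Phi_p(1)-\Phi_p(2)
\sim(2-2^{\theta_p})\Gamma(1-\theta_p)\alpha_p(n).
\]
By the triangle inequality, $\sqrt{d_n}$ is at least the absolute difference of
the square roots of these sums for $p$ and $q$.

(b) Let $m<m'$. Couple the two samples so that they agree outside $(m,m']$. The
processes $(R,R')$ coincide if, in both samples, every ball of this window falls
into an urn that is hit both before and after the window. This fails with
probability at most
\[
(m'-m)\sum_i(p_i+q_i)\bigl((1-p_i)^m+(1-q_i)^{n-m'}\bigr).
\]
It remains to use $p_i+q_i\le C\min(p_i,q_i)$, the inequality
$ju(1-u)^j\le1-(1-u)^j$, and (\ref{karlin}).
\end{proof}

\section{Comparison of Poissonized schemes}

In this section $N\to\infty$ and $N/n\to0$. Fix a finite set
$G\subset[0,\infty)$. Let $\pi$ be a non-negative measure on $G\times G$ of
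bounded mass, and let $\sigma$ lie in a fixed compact subset of the interior of
$I$. Both may depend on $n$.

The {\em scheme} $(\pi,\sigma)$ is defined as follows. Independently for each
$(x,y)$, take a Poisson number of {\em light} urns of type $(x,y)$, with mean
$N\pi\{(x,y)\}$. Urn $i$ of this type receives a Poisson flow of balls on
$[0,1]$, of rate $\lambda_i(t)=x$ for $t\le\sigma$ and $\lambda_i(t)=y$ for
$t>\sigma$. One {\em heavy} urn receives a flow of rate $n-\sum_i\lambda_i(t)$.
Given the urns, the flows are independent. We disregard the event, of
probability $o(1)$, that there are more than $CN$ light urns.

The total flow has rate $n$ and is independent of the set of urns. Condition it
to have $n$ balls, and let $m$ be the number of balls in $[0,\sigma]$. Given the
urns and $m$, the sample follows (\ref{model}), with $p_i=x/n$, $q_i=y/n$ for an
urn of type $(x,y)$. So the scheme defines a prior distribution of $(p,q,m)$.
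Under this prior,
\begin{equation}\label{prior}
\frac{\E_{p,q,m}R_n}N=\pi(\omega)+o_p(1),\quad
\frac{d_n}N=\pi(d)+o_p(1),\quad\frac mn=\sigma+O_p(n^{-1/2}),
\end{equation}
where $\omega$ is taken at $\tau=\sigma$.

In the unconditioned scheme, let $\mathcal V$ consist of three sets of arrival
times in light urns: those of single balls, of the other first balls, and of the
other last balls. Let $z(t)$ be the sum of their intensities.

\begin{lemma}\label{transfer}
If two schemes satisfy $\int_0^1(z_0-z_1)^2dt=O(N)$, then the total variation
distance between the laws of $(R,R')$ under the two priors is at most
$\TV(\mathcal V_0,\mathcal V_1)+o(1)$. The same holds for $R$ alone, if
$\mathcal V$ is replaced by the set of times of first balls in light urns, and
$z$ by its intensity.
\end{lemma}

\begin{proof}
Consider either scheme. Let $\mathcal G$ record the light urns, their types, and
the times $F_i,L_i$ of their first and last balls.

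Given the urns, conditioning on $n$ balls changes the number of light balls from
Poisson$(ns)$ to binomial$(n,s)$, where $s=O(N/n)$. Their law given this number
is unchanged. These two distributions are within $s$ in total variation (Barbour
and Hall, 1984). So conditioning changes the law of $\mathcal G$ by $o(1)$.

Before conditioning, and given $\mathcal G$, the balls not recorded in
$\mathcal V$ form a Poisson process of intensity $n-Z(t)$, where
\[
Z(t)=\sum_i\lambda_i(t)\,{\bf1}\bigl(t\notin(F_i,L_i)\bigr).
\]
Here $(F_i,L_i)$ is empty for an urn with fewer than two balls. After
conditioning, they are $n-|\mathcal V|$ independent points with density
proportional to $n-Z$.

A light ball at time $t$ belongs to $\mathcal V$ exactly when its urn has no
earlier ball or no later ball. So in the unconditioned scheme $\E Z(t)=z(t)$.
Also $\Var Z(t)\le CN$. Hence $\int(Z-z_0)^2dt=O_p(N)$ in both schemes, and this
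remains true after conditioning.

As $Z$ and $z_0$ are $O(N)=o(n)$, the squared Hellinger distance between the
densities proportional to $n-Z$ and $n-z_0$ is $O_p(N/n^2)$. So we may use the
second density for all the remaining points, at a cost $o(1)$ in total
variation.

With probability $1-o(1)$, balls $1$ and $n$ fall into the heavy urn. Then
$(R,R')$ is determined by $\mathcal V$ and the remaining points. Thus, up to
$o(1)$, it is obtained from $\mathcal V$ by a randomization that is the same in
both schemes.

For $R$ alone, omit the $L_i$ from $\mathcal G$ and take
$Z(t)=\sum_i\lambda_i(t){\bf1}(t\le F_i)$, with $F_i=\infty$ for empty urns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{oneway}]
Let $\pi_\sigma$ have masses $1/2$, $e^\sigma/2$ and $(e-e^\sigma)/2$ at the
points $(0,1)$, $(1,0)$ and $(1,1)$. Then
\[
\pi_\sigma(\omega)=(e-1)/2<1,\qquad\pi_\sigma(d)\ge(1-e^{-1})^2>1/3.
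\]
By (\ref{prior}), the prior is concentrated on $\Theta$ up to $o(1)$.

The first balls of light urns form a Poisson process. Its intensity is
$Ne^{1-t}/2$ on both sides of $\sigma$, so its law does not depend on $\sigma$.
Apply Lemma~\ref{transfer} to two interior points of $I$ at distance greater
than $2|I|/3$. The probabilities of an error greater than $n|I|/3$ under the two
priors have sum at least $1-o(1)$. For $R'$, reverse the time.
\end{proof}

For Theorem~\ref{main} we also have to use the fact that first and last balls
are not matched. Let $g\ge0$ be a function on the triangle
$\mathbb T=\{0<s<t<1\}$. Take a Poisson process of intensity $Ng$ on
$\mathbb T$. Let $Q_g$ be the joint law of the set of its first coordinates and
the set of its second coordinates. The {\em marginals} of a function $f$ on
$\mathbb T$ are $\int_s^1f(s,t)\,dt$ and $\int_0^tf(s,t)\,ds$.

\begin{lemma}\label{unpair}
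Let $g$ and $f$ be bounded, with $g\ge c_0$ and $g+f\ge c_0$ for some $c_0>0$.
Suppose that $f$ has zero marginals and
\[
\iint_{t-s\le w}f^2\,ds\,dt\le\gamma w\quad\text{for all }w>0.
\]
Then $\TV(Q_g,Q_{g+f})\le C(c_0)\sqrt\gamma\,\log^{3/2}N$ for $N\ge2$.
\end{lemma}

\begin{proof}
{\bf Step 1 (a rectangle)}
Suppose that $g\ge c_1>0$, and that $f$ has zero marginals, vanishes outside
$(0,u)\times(u,1)$, and satisfies $|f|\le c_1/2$. We claim that
\begin{equation}\label{rect}
\TV(Q_g,Q_{g+f})\le\beta:=\frac{\|f\|_2}{c_1\sqrt{u(1-u)}}.
\end{equation}
Note that $\beta\le1/2$. By removing a common independent Poisson process, we
reduce the claim to the intensities $Nc_1$ and $N(c_1+f)$ on the rectangle. The
numbers of points then have the same law.

Given that there are $k$ points, list the two sets of coordinates in independent
random orders. The likelihood ratio with respect to the uniform law is
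\[
\mathcal L=\frac1{k!}\operatorname{per}
\Bigl(1+\frac{f(s_i,t_j)}{c_1}\Bigr)_{i,j\le k}
=\sum_{l=0}^k\frac{(k-l)!}{k!}\sum_{|A|=|B|=l}
\operatorname{per}\Bigl(\frac{f(s_i,t_j)}{c_1}\Bigr)_{i\in A,\,j\in B},
\]
where $\operatorname{per}$ is the permanent. Since the marginals are zero, the
terms with different $(A,B)$ are orthogonal. Each permanent of order $l$ has
$L^2$ norm at most $l!\,\beta^l$. Hence
$\E(\mathcal L-1)^2\le\sum_{l\ge1}\beta^{2l}\le2\beta^2$, which gives
(\ref{rect}).

{\bf Step 2 (decomposition of $f$)}
Let $H(s,t)$ be the integral of $f$ over $\{s<s'<t'<t\}$. Then
\[
\partial_tH=\int_s^tf(s',t)\,ds',\qquad\partial_sH=-\int_s^tf(s,t')\,dt',
\qquad\partial_s\partial_tH=-f.
\]
Since the marginals are zero, $H(0,t)=H(s,1)=0$.

Take smooth functions $\xi_1$, $\xi_2$ supported in $[1/2,2]$ and $[-1,1]$, with
$\sum_{j\ge0}\xi_1(2^jx)=1$ on $(0,1]$ and $\sum_{i\in\mathbb Z}\xi_2(x-i)=1$.
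Writing $w=2^{-j}$ and $u_{ji}=iw/8$, put
\[
f_{ji}=-\partial_s\partial_t\Bigl[\xi_1\Bigl(\frac{t-s}w\Bigr)\,
\xi_2\Bigl(\frac{4(s+t)}w-i\Bigr)H(s,t)\Bigr].
\]
Then $f=\sum f_{ji}$ on $\mathbb T$. Each $f_{ji}$ is bounded, and it vanishes
unless $s\le u_{ji}-w/8$ and $t\ge u_{ji}+w/8$. In particular, only $0<i<8/w$
matter. It has zero marginals, because the expression in brackets vanishes for
$s=0$, for $t=1$, and near the diagonal.

Let $n_{ji}$ be the $L^2$ norm of $f$ on
$\mathbb T\cap(u_{ji}-2w,u_{ji}+2w)^2$. This set contains the support of
$f_{ji}$. By the Cauchy--Schwarz inequality, the $L^2$ norm of $H$ on it is at
most $Cw^2n_{ji}$, and those of $\partial_sH$, $\partial_tH$ are at most
$Cwn_{ji}$. The product rule gives $\|f_{ji}\|_2\le Cn_{ji}$.

For fixed $j$ these sets have bounded overlap and lie in $\{t-s\le4w\}$. So
$\sum_in_{ji}^2\le C\gamma w$. Also $\sum_i(u_{ji}(1-u_{ji}))^{-1}\le C(j+1)/w$.
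Therefore
\begin{equation}\label{levels}
\sum_i\frac{\|f_{ji}\|_2}{\sqrt{u_{ji}(1-u_{ji})}}\le C\sqrt{\gamma(j+1)},
\qquad\sum_i\|f_{ji}\|_1\le Cw\sum_in_{ji}\le C\sqrt\gamma\,w.
\end{equation}
Let $j_0=\lceil\log_2N\rceil$ and $f^\circ=f-\sum_{j\le j_0}\sum_if_{ji}$. This
function is bounded, and $N\|f^\circ\|_1\le C\sqrt\gamma$.

{\bf Step 3 (interpolation)}
We pass from $g$ to $g+f$ in $L$ rounds. In each round we add the functions
$f_{ji}/L$, $j\le j_0$, one at a time, and then $f^\circ/L$. For large $L$, all
intermediate functions are at least $c_0/2$, and all increments are bounded by
$c_0/4$.

So (\ref{rect}) with $c_1=c_0/2$ applies to each $f_{ji}/L$. Adding $f^\circ/L$
changes the law of the Poisson process by at most $N\|f^\circ\|_1/L$. Summing
over all rounds and using (\ref{levels}), we get the bound
$C\sqrt\gamma\,(j_0+1)^{3/2}$.
\end{proof}

\section{Proof of Theorem~\ref{main}}

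{\bf Step 1 (upper bound)}
Let $\eps_{r+1}<\eps'<\eps$ and $(p,q,m)\in\Theta$. In the notation of
Section~4, $\pi_h(\omega)\le N$ and $\pi_h(d)\ge\eps N-CNe^{-1/h}$. So
Lemma~\ref{span}(b), with $r+1$ in place of $r$, gives (\ref{sing}). The
constants $\eta$ and $h_1$ depend only on $I,r,\eps$.

Apply Theorem~\ref{upper} with $k=r+3$ and $h_*/2<h_0\le h_*$. Such $h_0$ exists
if $n\ge1/h_*$. For smaller $n$ the assertion is trivial, since
$\eps N\le d_n\le Cn$. Part (a) is proved.

{\bf Step 2 (lower bound for $r=0$)}
If $\eps<\eps_0$, there are $\tau$ in the interior of $I$, a point $(x,y)$ and
$w>0$ such that $w\omega(x,y)<1$ and $wd(x,y)>\eps$. Take $\lfloor wN\rfloor$
urns with $p_i=x/n$, $q_i=y/n$, and give the remaining probability to one more
urn.

The change points $m_0=\lfloor\tau n\rfloor$ and $m_1=m_0+\lceil3cn/N\rceil$
both give elements of $\Theta$ for large $N$. Since $\TV(p,q)\le CN/n$, the
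distance between the laws of the two whole samples is at most $Cc+o(1)$. The
events $|\widetilde m-m_j|\le cn/N$, $j=0,1$, are disjoint. This proves (b) for
$r=0$ and small $c$. From now on $r\ge1$.

{\bf Step 3 (a smooth change)}
Since $\eps<\eps_r$, there are $\tau\in I$ and a finitely supported $\pi_0$ with
\begin{equation}\label{pi0}
\pi_0(\omega)<1,\qquad\pi_0(d)>\eps,\qquad\pi_0(v_r)=0.
\end{equation}
By Lemma~\ref{cert}, $\tau\ne1/2$. Choose a finite $G$, $|G|\ge2$, such that
$G\times G$ contains the support of $\pi_0$ and the set from
Lemma~\ref{span}(a).

Move $\tau$ slightly if it is an endpoint of $I$, and add a small mass at every
point of $G\times G$. Then restore $\pi_0(v_r)=0$ by Lemma~\ref{span}(a). So we
may assume that (\ref{pi0}) holds, $\tau$ is interior to $I$, and $\pi_0$ is
positive on all of $G\times G$.

For a signed measure $\pi$ on $G\times G$ and $\sigma\in I$ put
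\begin{align*}
W_1(t)&=\pi(e^{-tx}),&W_2(t)&=\pi\bigl(e^{-\sigma x-(t-\sigma)y}\bigr),\\
W_3(t)&=\pi(e^{-ty}),&W_4(t)&=\pi\bigl(e^{-(1-\sigma)y-(t-1+\sigma)x}\bigr).
\end{align*}
Each of these has the form $W_i(t)=\sum_{u\in G}w_i(u)e^{-tu}$. Let
$\mathcal W_\sigma\pi$ be the list of the $4|G|$ coefficients.

In the scheme $(\pi,\sigma)$ the first, last and single balls of light urns have
intensities $N\varphi$, $N\psi$ and $N\chi$, where
\begin{equation}\label{int}
(\varphi,\psi,\chi)(t)=
\begin{cases}
-\bigl(W_1'(t),\,W_4'(1-t),\,W_4'(1)\bigr),&t\le\sigma,\\
-\bigl(W_2'(t),\,W_3'(1-t),\,W_2'(1)\bigr),&t>\sigma.
\end{cases}
\end{equation}
For the list $\mathcal W_\tau\pi_0$, the condition $\pi_0(v_r)=0$ says that
\begin{equation}\label{contact}
\begin{gathered}
W_1-W_2\text{ has a zero of order at least }r+1\text{ at }\tau,\\
W_3-W_4\text{ has a zero of order at least }r+1\text{ at }1-\tau,\\
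W_2'(1)=W_4'(1).
\end{gathered}
\end{equation}

{\bf Step 4 (moving the change point)}
Let $\sigma=\tau+\delta$ with small $\delta>0$. We construct $\pi_1$ such that
\begin{equation}\label{pi1}
\pi_1=\pi_0+O(\delta),\qquad
\mathcal W_\sigma\pi_1=\mathcal W_\tau\pi_0+O(\delta^{r+1}).
\end{equation}
View measures as matrices with rows indexed by $x$ and columns by $y$. Let $A$
and $B$ be the $|G|\times2$ matrices with rows $(1,e^{-\sigma u})$ and
$(1,e^{-(1-\sigma)u})$, $u\in G$. Both have rank two.

To any list of coefficients assign the matrix $Y_1$ with rows $w_3(u)$ and
$w_2(u)e^{-\sigma u}$, and the matrix $Y_2$ with columns $w_1(u)$ and
$w_4(u)e^{-(1-\sigma)u}$. Define the {\em defect} of the list as
\[
D=A^{\top}Y_2-Y_1B=
\begin{pmatrix}
W_1(0)-W_3(0)&W_4(1-\sigma)-W_3(1-\sigma)\\
W_1(\sigma)-W_2(\sigma)&W_4(1)-W_2(1)
\end{pmatrix}.
\]
A list $\mathcal W_\sigma\pi$ has $Y_1=A^\top\pi$ and $Y_2=\pi B$, so its defect
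is zero. For $\mathcal W_\tau\pi_0$ the diagonal entries of the defect vanish,
and the other two are $O(\delta^{r+1})$ by (\ref{contact}).

Now take $Y_1,Y_2$ for the list $\mathcal W_\tau\pi_0-\mathcal W_\sigma\pi_0$.
They are $O(\delta)$, and $D=O(\delta^{r+1})$. With $A^+=A(A^\top A)^{-1}$ and
$B^+=(B^\top B)^{-1}B^\top$, put
\[
\pi_1=\pi_0+A^+Y_1+Y_2B^+-A^+Y_1BB^+.
\]
Then $A^\top(\pi_1-\pi_0)=Y_1+DB^+$ and $(\pi_1-\pi_0)B=Y_2$. This is
(\ref{pi1}). For small $\delta$ the measure $\pi_1$ is positive.

We compare the schemes $(\pi_0,\tau)$ and $(\pi_1,\sigma)$. Put
$J=(\tau,\sigma]$ and $e(t)=\delta^{r+1}+\delta^r{\bf1}(t\in J)$. By
(\ref{int})--(\ref{pi1}),
\begin{equation}\label{diff}
|\varphi_1-\varphi_0|+|\psi_1-\psi_0|+|\chi_1-\chi_0|\le Ce(t),
\qquad\int_0^1e^2(t)\,dt\le C\delta^{2r+1}.
\end{equation}
Outside $J$, the derivatives of these three differences are $O(\delta^{r+1})$.

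{\bf Step 5 (distance between the schemes)}
In scheme $j$, the pairs of first and last times of light urns with at least two
balls form a Poisson process on $\mathbb T$. It is independent of the Poisson
process of single balls. Its intensity is $Ng_j$, where
\[
g_j(s,t)=\pi_j\Bigl(\lambda(s)\lambda(t)
\exp\Bigl(-\int_0^s\lambda-\int_t^1\lambda\Bigr)\Bigr)
\]
and $\lambda$ is the rate function of the type $(x,y)$ in this scheme. The
functions $g_j$ and $\chi_j$ are bounded above and below by positive constants.
The difference $f=g_1-g_0$ satisfies
\begin{equation}\label{fbound}
|f(s,t)|\le C\bigl(\delta+{\bf1}(s\in J)+{\bf1}(t\in J)\bigr).
\end{equation}

The marginals $f_1(s)$ and $f_2(t)$ of $f$ are the differences between the two
schemes of $\varphi-\chi$ and of $\psi-\chi$. As $f_1(1)=f_2(0)=0$, Step~4 gives
\[
|f_1(s)|\le C(1-s)e(s),\qquad|f_2(t)|\le Ct\,e(t).
\]
We construct a small function with the same marginals. Put
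\[
F(t)=\int_0^t\Bigl(f_2(u)-\int_0^u\frac{f_1(s)}{1-s}\,ds\Bigr)du,\qquad
f^*(s,t)=\frac{f_1(s)}{1-s}+\partial_t\Bigl(\frac{2(t-s)F(t)}{t^2}\Bigr).
\]
Since $\int f_1=\int f_2$, we have $F(1)=0$. So the second term of $f^*$ has
marginals $0$ and $F'(t)$, and $f^*$ has marginals $f_1$ and $f_2$. Also
$|F'(t)|\le Ct\,e(t)$ and $|F(t)|\le Ct^2\delta^{r+1}$, because $J$ is away from
zero. Hence $|f^*(s,t)|\le C(e(s)+e(t))$.

The total variation distance between two Poisson processes is at most the $L^2$
distance between the square roots of their intensities. So, by (\ref{diff}),
replacing $(g_0,\chi_0)$ by $(g_0+f^*,\chi_1)$ costs at most
$C(N\delta^{2r+1})^{1/2}$.

The remaining difference $f-f^*$ has zero marginals. It satisfies
(\ref{fbound}), since $r\ge1$. So Lemma~\ref{unpair} applies with
$\gamma=C\delta$, and
\begin{equation}\label{tv}
\TV(\mathcal V_0,\mathcal V_1)
\le C(N\delta^{2r+1})^{1/2}+C\sqrt\delta\,\log^{3/2}N.
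\end{equation}

{\bf Step 6 (return to the original scheme)}
Take $\delta=3cN^{-1/(2r+1)}$. For small $c$, the right side of (\ref{tv}) is at
most $1/3+o(1)$. We have $z_j=N(\varphi_j+\psi_j-\chi_j)$, so
$\int(z_0-z_1)^2dt=O(N)$ by (\ref{diff}). By Lemma~\ref{transfer}, the laws of
$(R,R')$ under the two priors are at distance at most $1/3+o(1)$.

By (\ref{prior}), (\ref{pi0}) and (\ref{pi1}), both priors give $\Theta$
probability $1-o(1)$. Since $n^{-1/2}=o(\delta)$, the ratio $m/n$ equals
$\tau+o_p(\delta)$ under the first prior and $\tau+\delta+o_p(\delta)$ under the
second. So for any $\widetilde m$ the probabilities of
$|\widetilde m-m|>\delta n/3$ under the two priors have sum at least $2/3-o(1)$.
One of them is at least $1/3-o(1)$, which proves (b). \qed

\end{document}
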